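\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\def\eps{\varepsilon}
\def\Pin{P_{\rm in}}
\def\Pout{P_{\rm out}}

\begin{document}

\title{\sc On the Accuracy of the Gumbel Approximation to the Studentized Scan Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove sharp lower bounds on the error in the Gumbel limit theorems of Ying and Zhou for the Studentized scan statistics of $n$ uniform points. For the statistic that detects dense intervals, the Kolmogorov distance to the nearest Gumbel law has exact order $1/\log n$, and for its square the order is $1/(\log n)^2$. No increasing transformation chosen independently of $n$ gives an error $o(\sqrt{\log n}\,e^{-\sqrt{2\log n}})$, and one attains this order. For the two-sided statistic the order is $n^{1-\sqrt2}\log n$. The main tool is a three-term expansion of the exceedance rate, obtained by indexing exceedances by slope and using the concave majorant of a random walk.
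\end{abstract}

\section{Introduction}

Scan statistics search for an interval that holds more sample points than chance would put there. Their null distribution has been a central question since Naus \cite{naus}, who treated windows of one fixed length. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, with empirical distribution $F_n$. When the length of the anomalous interval is unknown, one maximizes over intervals $I$ a normalized excess, such as
\begin{equation}\label{eq:scan}
\frac{\sqrt n\,(F_n(I)-|I|)}{\sqrt{F_n(I)(1-F_n(I))}}.
\end{equation}
Ying and Zhou \cite{yz} studied this Studentized scan in the form $M_n^+$ recalled in Section~\ref{sec:main}. They showed that, for a constant $c_+>0$,
\begin{equation}\label{eq:yz}
\P\{M_n^+\le u_n(\tau)\}\to\exp(-c_+e^{-\tau}),\qquad
u_n(\tau)=\sqrt{2\log n}+\frac{\tau-\frac32\log\log n}{\sqrt{2\log n}}.
\end{equation}
They also found Gumbel limits for the statistic $M_n^-$ that detects sparse intervals and for the two-sided statistic $M_n$. These limits come without error bounds.

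We ask how far they can be improved. One can choose better normalizing constants, or first replace the statistic by a power or another increasing function of it, which leaves the test unchanged. We find the best possible order of the error in each of the following cases.
\begin{center}
\begin{tabular}{lll}
statistic & normalization & order of the error\\ \hline
$M_n^+$ & as in \eqref{eq:yz} & $(\log\log n)^2/\log n$\\
$(M_n^+)^p$, $0<p\ne2$ & best affine & $1/\log n$\\
$(M_n^+)^2$ & best affine & $1/(\log n)^2$\\
$g(M_n^+)$, best $g$ independent of $n$ & best affine & $\sqrt{\log n}\,e^{-\sqrt{2\log n}}$\\
$M_n^-$ and $M_n$ & best affine & $n^{1-\sqrt2}\log n$
\end{tabular}
\end{center}
In the fourth line, the lower bound holds for at least one of the sample sizes $n$ and $2n$. In the other lines we obtain an asymptotic equivalent, with its constant.

\begin{rem}
Our computations correct two constants in \cite{yz}. We find $c_+=9/(8\sqrt\pi)$, where Theorem~1 there has $8/(9\sqrt\pi)$. That value comes from the closed form in Theorem~1.1 of \cite{kw} (arXiv version), which does not match the integral of the intensity in Theorem~1.2 of the same paper. The integral is
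\[
\int_0^\infty\frac{1}{2\sqrt\pi a^2}\exp\Big(-\frac{2^{3/2}}{3\sqrt a}\Big)da=\frac{9}{8\sqrt\pi}.
\]
Also, the limit of $\P\{M_n^-\le\log n+\tau\}$ is $\exp(-e^{-1-\tau})$, where Theorem~2 of \cite{yz} has $\exp(-e^{1-\tau})$.
\end{rem}

\subsection{Related work: point processes}

For a window of fixed length, approximations with rigorous error bounds are available; see Janson \cite{janson} and the monograph \cite{glaz}. Loader \cite{loader} derived large deviation approximations for fixed and variable windows. Eicker \cite{eicker} and Jaeschke \cite{jaeschke} found the Gumbel limit of the maximum of \eqref{eq:scan} over intervals $[0,t]$. For all intervals, with no minimal length, we know of nothing more precise than \eqref{eq:yz}.

\subsection{Related work: signals}

The analog of $M_n^+$ for a random walk is $\max_{i<j}(S_j-S_i)/\sqrt{j-i}$. Its limit law is due to Siegmund and Venkatraman \cite{sv} for Gaussian steps and to Kabluchko and Wang \cite{kw} for a large family of light-tailed steps. The proof of \eqref{eq:yz} rests on \cite{kw}, where the double sum method gives the leading term of the exceedance rate. Fang and Siegmund \cite{fs} obtained rates of convergence for two other statistics, the fixed-window scan and the largest increment of a walk with negative drift. The second corresponds to a linear boundary in place of the boundary $u\sqrt{j-i}$.

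We are not aware of an earlier expansion beyond the leading term for a scan over all positions and lengths with a square-root boundary. Ours combines three known ideas. These are to count one representative in each clump of exceedances \cite{aldous,agg}, to compare a curved boundary with its tangents \cite{lerche}, and to index a concave majorant by its slope \cite{groeneboom,ap}. The new step is to represent each clump by the exceedance with the smallest tangent slope. The probability of being a representative then splits into two factors, and both can be computed.

\subsection{Related work: rates of convergence of extremes}

Hall \cite{hall79} proved that the maximum of $n$ independent normal variables approaches the Gumbel law at the optimal rate $1/\log n$. In \cite{hall80} he showed that squaring improves this to $1/(\log n)^2$, and in \cite{hall91} he gave logarithmic lower bounds for suprema of Gaussian processes. Theorem~\ref{thm:power} below is modeled on these results. For independent variables the distribution of the maximum is explicit, whereas for the scan most of the work lies in finding it with enough precision.

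\subsection{Content}

Section~\ref{sec:main} states the expansion and the lower bounds. Section~\ref{sec:proof} contains the proofs, which do not use the limit theorems of \cite{yz,kw}.

\section{Main results}\label{sec:main}

Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics, and put $U_{(0)}=0$. Following \cite{yz}, define for $0\le i<j\le n$ with $j-i<n$
\[
M_{i,j}=\frac{j-i-n(U_{(j)}-U_{(i)})}{\sqrt{(j-i)(1-\frac{j-i}{n})}},
\]
and let $M_n^+=\max M_{i,j}$, $M_n^-=\max(-M_{i,j})$ and $M_n=\max|M_{i,j}|$. Note that $M_n^+>0$ almost surely.

Write $\Lambda(x)=\exp(-e^{-x})$. The distance from the law of a statistic $T$ to the Gumbel family is
\[
\Delta(T)=\inf_{a>0,\ b\in\mathbb R}\ \sup_{x\in\mathbb R}\big|\P(T\le x)-\Lambda(ax+b)\big|.
\]
A lower bound on $\Delta(T)$ applies to every choice of normalizing constants. For a continuous function $h$ such that $h\Lambda'$ is bounded, put
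\[
\kappa(h)=\min_{a,b\in\mathbb R}\ \sup_{x\in\mathbb R}|h(x)-ax-b|\,\Lambda'(x).
\]
This is positive unless $h$ is affine.

\subsection{The scan for dense intervals}

We begin with the expansion of the distribution function.

\begin{thm}\label{thm:exp}
Let $c_+=9/(8\sqrt\pi)$. There is a constant $c_2$ such that, with
\[
\chi(v)=v+\frac32\log v-\log c_++\frac{29}{4v}+\frac{c_2}{v^2},
\]
we have
\begin{equation}\label{eq:exp}
\sup_{u\ge1}\Big|\P(M_n^+\le u)-\Lambda\big(\chi(u^2/2)-\log n\big)\Big|=o\Big(\frac1{(\log n)^2}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:yzrate}
\sup_{\tau\in\mathbb R}\Big|\P\{M_n^+\le u_n(\tau)\}-\exp(-c_+e^{-\tau})\Big|\sim\frac{9}{16e}\,\frac{(\log\log n)^2}{\log n}.
\end{equation}
\end{thm}

We do not need the value of $c_2$. Dropping that term from $\chi$ leaves an explicit approximation with error $O((\log n)^{-2})$. The next theorem shows that no affine normalization of $M_n^+$ is this accurate.

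\begin{thm}\label{thm:power}
Let $\kappa_+=\kappa(x^2)$, which is about $0.26$. For each fixed $p>0$,
\[
\Delta\big((M_n^+)^p\big)\sim
\begin{cases}
\dfrac{\kappa_+|p-2|}{4\log n}, & p\ne2,\\[3mm]
\dfrac{3\kappa_+}{4(\log n)^2}, & p=2.
\end{cases}
\]
\end{thm}

A transformation that depends on $n$ can make any continuous law exactly Gumbel. A single transformation used for all $n$ cannot even give a polynomial rate. Put
\[
r_n=\sqrt{\log n}\;e^{-\sqrt{2\log n}}.
\]

\begin{thm}\label{thm:any}
There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and every strictly increasing $g:(0,\infty)\to\mathbb R$,
\begin{equation}\label{eq:any}
\max\big\{\Delta(g(M_n^+)),\ \Delta(g(M_{2n}^+))\big\}\ge c\,r_n.
\end{equation}
Moreover, there is a continuous, strictly increasing $g$ with $\Delta(g(M_n^+))=O(r_n)$.
\end{thm}

\begin{rem}
Theorems~\ref{thm:exp} and~\ref{thm:power} are governed by intervals with about $(\log n)^3$ points. The obstruction in Theorem~\ref{thm:any} comes from the two longest intervals, $(i,j)=(0,n-1)$ and $(1,n)$. They also govern small $p$-values. For $u=\sqrt{2\log n}+h$ with $h\in(0,2)$ fixed, Propositions~\ref{prp:rate} and~\ref{prp:poisson} below give
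\[
\P(M_n^+>u)\sim\frac{9n\,e^{-u^2/2}}{2\sqrt{2\pi}\,u^3}+2ue^{-1-u}.
\]
The second term is invisible in the limit law, and it dominates exactly when $h\ge1$.
\end{rem}

\subsection{The scan for sparse intervals and the two-sided scan}

The limit law of $M_n^-$ comes from the largest spacing. The error comes from pairs of adjacent spacings, which produce an irrational exponent.

\begin{thm}\label{thm:minus}
Let $\eps_n=(2-\sqrt2)e^{\sqrt2-2}\,n^{1-\sqrt2}\log n$, and let $T$ be $M_n^-$ or $M_n$. Uniformly in $x\in\mathbb R$,
\begin{equation}\label{eq:minus}
\P(T\le\log n-1+x)=\Lambda(x)-\eps_ne^{(1-\sqrt2)x}\Lambda'(x)+o(\eps_n).
\end{equation}
Consequently $\Delta(T)\sim\kappa_-\eps_n$, where $\kappa_-=\kappa(e^{(1-\sqrt2)x})>0$.
\end{thm}

\section{Proofs of Main Results}\label{sec:proof}

We write $L=\log n$ and $G_n(u)=\P(M_n^+\le u)$, and $\varphi$ is the standard normal density. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

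\subsection{Preliminaries}

Let $Y_l$, $l\in\mathbb Z$, be independent standard exponential variables. Define a two-sided walk by $S_0=0$ and $S_l-S_{l-1}=1-Y_l$, and put
\[
T_l=l-S_l,\qquad Z_{i,j}=\frac{S_j-S_i}{\sqrt{j-i}}.
\]
We call $k=j-i$ the length of the pair $(i,j)$. We realize the order statistics as $U_{(i)}=T_i/T_{n+1}$. With $\gamma=n/T_{n+1}$,
\begin{equation}\label{eq:MZ}
\sqrt{1-k/n}\;M_{i,j}=\gamma Z_{i,j}+(1-\gamma)\sqrt k.
\end{equation}
By Chernoff's bound, the event $\Omega_n=\{|\gamma-1|\le n^{-1/2}L\}$ has probability $1-O(1/n)$.

Let $I(v)=-v-\log(1-v)=\sum_{m\ge2}v^m/m$. By Stirling's formula, the density of $S_k$ is
\begin{equation}\label{eq:dens}
f_k(s)=\frac{t^{k-1}e^{-t}}{(k-1)!}=\frac kt\,\frac{e^{-kI(s/k)}}{\sqrt{2\pi k}}\,\{1+O(1/k)\},\qquad t=k-s>0.
\end{equation}

\begin{lem}\label{lem:walk}
For $z>0$ we have $\P(Z_{0,k}\ge z)\le\exp\{-z^2/2-z^3/(3\sqrt k)\}$. If $Z_{i,j}$ and $Z_{i',j'}$ have correlation $\rho$, then both exceed $z$ with probability at most $\exp\{-z^2/(1+\rho)\}$.
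\end{lem}

\begin{proof}
The first claim follows from Chernoff's bound $\exp\{-kI(z/\sqrt k)\}$. For the second, $\E e^{a(1-Y_1)}\le e^{a^2/2}$ for $a\ge0$. The sum $Z_{i,j}+Z_{i',j'}$ is a combination of the $1-Y_l$ with nonnegative coefficients whose squares add up to $2+2\rho$. Apply Chernoff's bound to it at level $2z$.
\end{proof}

Let $J(v)=v-\log(1+v)$ and
\[
B_m(z)=e^{-mJ(z/\sqrt m)}=(1+z/\sqrt m)^me^{-z\sqrt m}\le\exp\Big(-\frac{z^2}2+\frac{z^3}{3\sqrt m}\Big).
\]
On $(0,\infty)$ the function $J(v)/v$ increases and $J(v)/v^2$ decreases. In particular, $B_m(z)$ decreases in $m$.

\begin{lem}\label{lem:beta}
If $j-i=k$ and $z>0$, then $\P(-M_{i,j}>z)\le B_k(z)$ and $\P(M_{i,j}>z)\le B_{n-k}(z)$.
\end{lem}

\begin{proof}
Put $x=k/n$ and $x'=x+z\sqrt{x(1-x)/n}$. The first probability is $\P(U_{(k)}>x')$, so we may assume $x'<1$. It is at most $\P\{{\rm Bin}(n,x')\le k\}$, whose Chernoff exponent is
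\[
n\int_x^{x'}\frac{v-x}{v(1-v)}\,dv\ \ge\ \frac{n}{1-x}\int_x^{x'}\frac{v-x}{v}\,dv=k'J(z/\sqrt{k'}),\qquad k'=\frac{k}{1-x}\ge k.
\]
The second bound follows in the same way with $1-x$ in place of $x$.
\end{proof}

The next two lemmas are quoted from the literature.

\begin{lem}[{\cite[Theorem~1]{agg}}]\label{lem:agg}
Let $W=\sum_i\zeta_i$ be a finite sum of indicators indexed by integers, where each $\zeta_i$ is independent of the family $\{\zeta_{i'}:|i'-i|\ge D\}$. Then
\[
\big|\P(W=0)-e^{-\E W}\big|\le\sum_{|i-i'|<D}\E\zeta_i\,\E\zeta_{i'}+\sum_{0<|i-i'|<D}\E(\zeta_i\zeta_{i'}).
\]
\end{lem}

\begin{lem}[Abramson and Pitman \cite{ap}]\label{lem:faces}
Let $(m_f,\sigma_f)$ be the lengths and slopes of the faces of positive slope of the least concave majorant of $(S_m)_{m\ge0}$. They form a Poisson process on $\{1,2,\dots\}\times(0,1)$ with intensity $m^{-1}\P(S_m/m\in d\sigma)=f_m(\sigma m)\,d\sigma$.
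\end{lem}

By the definition of the concave majorant,
\begin{equation}\label{eq:legendre}
\max_{m\ge0}(S_m-\sigma m)=\sum_fm_f(\sigma_f-\sigma)_+,\qquad\sigma>0.
\end{equation}
Recall also \cite{dwass} that a Galton--Watson tree with Poisson$(\mu)$ offspring has exactly $m$ vertices with probability
\[
b_m(\mu)=(m\mu)^{m-1}e^{-m\mu}/m!.
\]
For $\mu<1$ its mean size is $1/(1-\mu)$. Since $f_m(\sigma m)=mb_m(1-\sigma)$, the slopes in Lemma~\ref{lem:faces} have total intensity $d\sigma/\sigma$.

The last lemma turns an expansion into a lower bound.

\begin{lem}\label{lem:fit}
Let $h$ be continuous with $h\Lambda'$ bounded, and let $0\ne\epsilon_n\to0$. If $\P(X_n\le x)=\Lambda(x)-\epsilon_nh(x)\Lambda'(x)+o(\epsilon_n)$ uniformly in $x$, then $\Delta(X_n)=|\epsilon_n|\{\kappa(h)+o(1)\}$.
\end{lem}

\begin{proof}
The choice $(a,b)=(1,0)$ has error $O(\epsilon_n)$. Evaluating at $x=0$ and $x=1$ shows that every choice with error $O(\epsilon_n)$ has $|a-1|+|b|=O(\epsilon_n)$. For such choices, uniformly in $x$,
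\[
\Lambda(ax+b)=\Lambda(x)+\{(a-1)x+b\}\Lambda'(x)+O(\epsilon_n^2).
\]
Minimizing over $a$ and $b$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\paragraph{Outline.} Fix a large level $u$ and put $K=\lfloor e^{2u}\rfloor$. A pair $(i,j)$ of integers is an \emph{exceedance} if $Z_{i,j}>u$. If a pair has length $k$ and increment $s=S_j-S_i$, then
\begin{equation}\label{eq:tangent}
\sigma\mapsto s-\sigma k-\frac{u^2}{4\sigma},\qquad\sigma>0,
\end{equation}
is the height of the point $(k,s)$ above the tangent of slope $\sigma$ to the curve $k\mapsto u\sqrt k$. This function is concave, and its maximum $s-u\sqrt k$ is attained at $u/(2\sqrt k)$. For an exceedance it has two zeros, and we call the smaller one the \emph{slope} of the exceedance. Almost surely, distinct exceedances have distinct slopes.

An exceedance $(i,j)$ of length at most $K$ is a \emph{leader} if no exceedance $(i',j')$ of length at most $2K$ with $|i'-i|\le K$ has a smaller slope. Let
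\[
\lambda(u)=\P(\text{some leader starts at }0)=\sum_{k\le K}\P\{(0,k)\text{ is a leader}\}.
\]
This rate does not depend on $n$. We first expand it, and then relate it to $G_n$.

\begin{prp}\label{prp:rate}
There is a constant $c_3$ such that, as $u\to\infty$,
\[
\lambda(u)=\frac{9\varphi(u)}{2u^3}\Big\{1-\frac{29}{2u^2}+\frac{c_3}{u^4}+o(u^{-4})\Big\}.
\]
\end{prp}

\begin{prp}\label{prp:poisson}
Let $\mathcal W_n=\{u>0:-3\log L\le u^2/2-L\le3\sqrt L\}$. Uniformly in $u\in\mathcal W_n$,
\[
G_n(u)=e^{-n\lambda(u)}\big(1-2ue^{-1-u}\big)+o(r_n).
\]
\end{prp}

\subsubsection{Proof of Proposition~\ref{prp:rate}}

Call a quantity negligible if it is $O(u^{-A}e^{-u^2/2})$ for every $A$.

\paragraph{Step 1: Localization.} By Lemma~\ref{lem:walk}, the lengths $k<u^5$ contribute at most $u^5\exp(-u^2/2-\sqrt u/3)$ to $\lambda(u)$. The events $Z_{0,k}>u+3$ contribute at most $Ke^{-(u+3)^2/2}$. Both amounts are negligible.

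For $u^5\le k\le K$ put $R=\lfloor k/10\rfloor$, and call $(i,j)$ \emph{near} if $|i|\le R$ and $|j-k|\le R$. Every near pair has length at most $2K$ and starts within $K$ of $0$. If $(i,j)$ is not near, then one of the intervals $(0,k]$ and $(i,j]$ has more than $k/10$ integers outside the other. The correlation of $Z_{0,k}$ and $Z_{i,j}$ is then at most $\sqrt{10/11}$, so both pairs are exceedances with probability at most $e^{-0.51u^2}$. There are $O(K^3)$ relevant triples $(k,i,j)$. Up to a negligible error in $\lambda(u)$, we may therefore compare $(0,k)$ with near pairs only.

From now on we condition on $S_k=s=z\sqrt k$, with $u<z\le u+3$. All estimates are uniform in such $z$ and in $u^5\le k\le K$. Define $\alpha>0$, $\xi$, $\theta_0$ and $t$ by
\[
z=u\cosh\alpha,\qquad\xi=\frac{z^2-u^2}{2},\qquad\theta_0=\frac{u}{2\sqrt k},\qquad t=k-s.
\]
Then $\alpha=O(u^{-1/2})$, $\theta_0\le u^{-3/2}$ and $t\sim k$. The zeros of \eqref{eq:tangent} are $\theta_0e^{\pm\alpha}$, so the slope of $(0,k)$ is $\theta=\theta_0e^{-\alpha}$.

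\paragraph{Step 2: Factorization.} For a near pair, the function \eqref{eq:tangent} has its maximum to the right of $\theta/2$. Hence the pair is an exceedance of slope less than $\theta$ if and only if this function is positive somewhere on $[\theta/2,\theta]$. So no near exceedance has a smaller slope than $(0,k)$ if and only if, for all $\sigma\in[\theta/2,\theta]$,
\begin{equation}\label{eq:local}
\max_{|i|\le R}(\sigma i-S_i)+\max_{|m|\le R}(S_{k+m}-S_k-\sigma m)\le\Gamma(\sigma),
\end{equation}
where
\[
\Gamma(\sigma)=\frac{u^2}{4\sigma}+\sigma k-s=\frac k\sigma(\theta-\sigma)(\theta e^{2\alpha}-\sigma).
\]
Both maxima are nonnegative and $\Gamma(\theta)=0$. Taking $\sigma=\theta$ therefore forces
\begin{equation}\label{eq:in}
S_m\ge\theta m\quad\text{and}\quad S_k-S_{k-m}\ge\theta m,\qquad1\le m\le R.
\end{equation}
Under \eqref{eq:in}, the terms of \eqref{eq:local} with $i>0$ or $m<0$ are nonpositive for every $\sigma\le\theta$. Thus \eqref{eq:local} is equivalent to \eqref{eq:in} together with
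\begin{equation}\label{eq:out}
\max_{0\le m\le R}(S'_m-\sigma m)+\max_{0\le m\le R}(S''_m-\sigma m)\le\Gamma(\sigma),\qquad\sigma\in[\theta/2,\theta].
\end{equation}
Here $S'_m=-S_{-m}$ and $S''_m=S_{k+m}-S_k$ are independent copies of the walk, independent of $Y_1,\dots,Y_k$. Let $\Pin$ and $\Pout$ be the conditional probabilities of \eqref{eq:in} and \eqref{eq:out}. Up to a negligible error,
\begin{equation}\label{eq:factor}
\lambda(u)=\sum_{u^5\le k\le K}\int_{u\sqrt k}^{(u+3)\sqrt k}\Pin\,\Pout\,f_k(s)\,ds.
\end{equation}

\paragraph{Step 3: The inner factor.} Put $N=k-1$ and
\begin{equation}\label{eq:delta}
\delta=\frac{(1-\theta)N}{t}-1=\theta_0e^{\alpha}\,\frac kt\Big(1-\frac{(1-\theta)e^{-\alpha}}{k\theta_0}\Big).
\end{equation}
Then $\delta\sim\theta_0$ and $k\delta^2\sim u^2/4$. We show that, for a constant $c_4$,
\begin{equation}\label{eq:Pin}
\Pin=4\delta^2\Big\{1-\frac83\delta+c_4\delta^2-\frac{1-6\delta}{k\delta^2}+O\Big(\delta^3+\frac1k\Big)\Big\}.
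\end{equation}

Given $T_k=t$, the points $T_1,\dots,T_N$ are the order statistics of a uniform sample on $[0,t]$. Condition \eqref{eq:in} says that, for every $m\le R$, at least $m$ of them lie within $(1-\theta)m$ of each end of $[0,t]$. Replace these points by a Poisson process of rate $\mu/(1-\theta)$. The conditions at the two ends become independent, because $2R<t$. Each says that the exploration of a Galton--Watson tree with Poisson$(\mu)$ offspring lasts more than $R$ steps, which has probability
\[
\psi_R(\mu)=1-\sum_{m\le R}b_m(\mu).
\]
Conditioning on the number of Poisson points shows that $\Pin/N!$ is the coefficient of $\nu^N$ in the entire function $e^{\nu}\psi_R((1-\theta)\nu/t)^2$. Cauchy's formula on $|\nu|=N$ gives
\[
\Pin=\int_{-\pi}^{\pi}\psi_R(\mu)^2\,\mathcal K(\omega)\,d\omega,\qquad
\mu=(1+\delta)e^{\mathrm i\omega},\qquad
\mathcal K(\omega)=\frac{N!}{2\pi N^N}\exp(Ne^{\mathrm i\omega}-\mathrm iN\omega).
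\]
By Stirling's formula, $|\mathcal K(\omega)|\le C\sqrt k\,e^{-N(1-\cos\omega)}$ and $|b_m(\mu)|\le m^{-3/2}|\mu e^{1-\mu}|^m$. Moreover,
\[
\log|\mu e^{1-\mu}|\le-\delta^2/3+(1+\delta)(1-\cos\omega).
\]
Since $R\le k/10$, the integrand is at most $C\sqrt k\,e^{-k(1-\cos\omega)/2}$ in modulus. So the range $|\omega|>\delta/2$ contributes $O(e^{-cu^2})$. On the arc $|\omega|\le\delta/2$ we have $|\mu e^{1-\mu}|\le e^{-\delta^2/6}$, and hence $\psi_R=\psi_\infty+O(e^{-cu^2})$.

The function $\psi_\infty$ is analytic in a neighborhood of this arc. For real $\mu>1$ it is the survival probability of the tree, and solves $-\psi^{-1}\log(1-\psi)=\mu$. This equation has a solution that is analytic in a disc around $\mu=1$, namely $2(\mu-1)-\frac83(\mu-1)^2+\cdots$. By analytic continuation the two functions agree on the arc. There we have
\[
\psi_\infty(\mu)^2=4(\mu-1)^2-\tfrac{32}3(\mu-1)^3+4c_4(\mu-1)^4+O(|\mu-1|^5).
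\]
We insert this and extend the integral back to $[-\pi,\pi]$, at a cost $O(e^{-cu^2})$.

Cauchy's formula also gives $\int e^{\mathrm ij\omega}\mathcal K=N(N-1)\cdots(N-j+1)/N^j$. So the integrals of $(e^{\mathrm i\omega}-1)^j\mathcal K$ for $j=0,1,2,3$ are $1$, $0$, $-1/N$ and $2/N^2$. In addition, $\int|e^{\mathrm i\omega}-1|^j|\mathcal K|=O(k^{-j/2})$ for $j\le5$. Since $\mu-1=\delta+(1+\delta)(e^{\mathrm i\omega}-1)$ and $k^{-1/2}\le\delta$, the integrals of $(\mu-1)^j\mathcal K$ for $j=2,3,4$ are
\[
\delta^2-\frac{1+2\delta}{k},\qquad\delta^3-\frac{3\delta}{k},\qquad\delta^4,
\]
each up to $O(\delta^2/k)$. The remainder contributes $O(\delta^5)$. Finally $e^{-cu^2}=O(\delta^2/k)$, because $k\le e^{2u}$. This proves \eqref{eq:Pin}.

\paragraph{Step 4: The outer factor.} We show that there is $q=q(k,\xi)\ge0$ with
\begin{equation}\label{eq:Pout}
\Pout=\theta^2(1-q)+O(e^{-cu^2}),\qquad\int q\,d\xi=\frac{10+o(1)}{u^4}.
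\end{equation}

By Lemma~\ref{lem:walk}, the probability that $S'_m>\theta m/2$ for some $m>R$ is at most $\sum_{m>R}e^{-\theta^2m/8}=O(e^{-cu^2})$, and the same holds for $S''$. So we may drop the constraint $m\le R$ in \eqref{eq:out}. By \eqref{eq:legendre}, its left side becomes $\sum_fm_f(\sigma_f-\sigma)_+$, summed over the faces of both walks. These form a Poisson process with intensity $2f_m(\sigma m)\,d\sigma$.

The inequality at $\sigma=\theta$ says that no face has slope above $\theta$. This has probability $\exp(-2\int_\theta^1d\sigma/\sigma)=\theta^2$, and it is independent of the remaining faces. For these, write $\sigma_f=\theta(1-w_f)$. Also write $\sigma=\theta(1-w)$ and $m_*=k(e^{2\alpha}-1)$. Then the first part of \eqref{eq:Pout} holds with $q$ equal to the probability that
\begin{equation}\label{eq:reentry}
\sum_fm_f(w-w_f)_+>m_*w+\frac{(k+m_*)w^2}{1-w}\quad\text{for some }w\in[0,1/2].
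\end{equation}

Put $\ell=\theta_0^{-2}(\log u)^2$ and $\eta=\ell(\log u)^2/k=4u^{-2}(\log u)^4$. The number of faces with $w_f\le1/2$ is Poisson with mean $2\log2$. The expected number of them longer than $\ell$ is at most $2\sum_{m>\ell}m^{-1}e^{-\theta^2m/8}$. Hence, outside an event of probability $O(u^{-10})$, there are at most $(\log u)^2$ such faces and none is longer than $\ell$. The left side of \eqref{eq:reentry} is then at most $k\eta w$, so the inequality can hold at $w$ only if $m_*+kw<k\eta$.

If $m_*\ge k\eta$, this gives $q=O(u^{-10})$. That range contributes $O(u^{-9})$ to $\int q\,d\xi$.

If $m_*<k\eta$, only faces with $w_f\le\eta$ matter, and their number is Poisson with mean $O(\eta)$. Therefore $q=q_1+O(\eta^2)$, where $q_1$ is the expected number of faces of length at most $\ell$ that satisfy \eqref{eq:reentry} on their own. A face of length $m\le\ell$ does so exactly when
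\[
mw_f<\sup_{0\le w\le1/2}\Big\{(m-m_*)w-\frac{(k+m_*)w^2}{1-w}\Big\}=\{1+O(\eta)\}\frac{(m-m_*)_+^2}{4k}.
\]
The slopes involved, including $\theta$, are $\theta_0\{1+O(\eta)\}$. The derivative of $\log f_m(\sigma m)$ in $\sigma$ is $(1-m\sigma)/(1-\sigma)$, so at these slopes $f_m(\sigma m)\sim f_m(\theta_0m)$ uniformly in $m\le\ell$. Thus
\[
q_1=\{1+o(1)\}\sum_{m\le\ell}2\theta_0f_m(\theta_0m)\,\frac{(m-m_*)_+^2}{4km}.
\]
Now $\xi=\frac12u^2\sinh^2\alpha=u^2m_*^2/\{8k(k+m_*)\}$. In the present range $\xi\le u^2\eta^2$, so the term $O(\eta^2)$ integrates to $O(u^2\eta^4)=o(u^{-4})$. Also $d\xi\sim u^2m_*\,dm_*/(4k^2)$ and $\int_0^m(m-m_*)^2m_*\,dm_*=m^4/12$. Hence
\[
\int q_1\,d\xi\sim\frac{u^2\theta_0}{96k^3}\sum_{m\le\ell}m^3f_m(\theta_0m).
\]
We have $\ell\theta_0^2\to\infty$ and $\ell\theta_0^3\to0$. By \eqref{eq:dens} and a Riemann sum approximation, the last sum is asymptotic to
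\[
\theta_0^{-7}\int_0^\infty\frac{v^{5/2}e^{-v/2}}{\sqrt{2\pi}}\,dv=15\,\theta_0^{-7}.
\]
Since $k\theta_0^2=u^2/4$, we get $\int q_1\,d\xi\sim10u^{-4}$. This proves \eqref{eq:Pout}. It also shows that the range $\xi\le u^2\eta^2=o(1)$ carries all but $O(u^{-9})$ of the integral.

\paragraph{Step 5: Summation.} Put $y=u^3/(3\sqrt k)$, so that $y\le\sqrt u/3$ and $\xi\le3u+5$. In these variables,
\[
\theta_0=\frac{3y}{2u^2},\qquad\frac1{k\theta_0}=\frac{6y}{u^4},\qquad\frac zu=\sqrt{1+\frac{2\xi}{u^2}},\qquad e^{\pm\alpha}=\frac zu\pm\frac{\sqrt{2\xi}}u,\qquad\frac sk=\frac{3y}{u^2}\cdot\frac zu.
\]
Write $A\doteq B$ when $A-B=Q(\sqrt\xi,y)u^{-4}+O((1+\xi+y)^Cu^{-5})$ for a polynomial $Q$ that does not depend on $u$. By \eqref{eq:dens}, \eqref{eq:delta}, \eqref{eq:Pin} and $ds=\sqrt k\,d\xi/z$,
\[
\theta^2\Pin\,f_k(s)\,ds=\frac{u^3\varphi(u)}{4k^2}\,e^{-\xi-y}H\,d\xi,
\]
where $H$ is the product of a factor $1+O(\delta^3+1/k)\doteq1$ and the following five factors:
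\begin{align*}
u/z&\doteq1-\xi u^{-2},\\
(k/t)^3&\doteq1+9yu^{-2},\\
\exp\{y+z^2/2-kI(s/k)\}&\doteq1-(3y\xi+\tfrac94y^2)u^{-2},\\
\{1-(1-\theta)e^{-\alpha}/(k\theta_0)\}^2&\doteq1,\\
1-\tfrac83\delta+c_4\delta^2-(1-6\delta)/(k\delta^2)&\doteq1-(4y+4)u^{-2}+(8-4y)\sqrt{2\xi}\,u^{-3}.
\end{align*}
These Taylor expansions are uniform, because $\xi/u^2$, $y\xi/u^2$ and $y^2/u^2$ tend to zero uniformly. For the same reason $H=1+o(1)$. Multiplying,
\[
H\doteq1+\big(5y-4-\xi-3y\xi-\tfrac94y^2\big)u^{-2}+(8-4y)\sqrt{2\xi}\,u^{-3}.
\]

Fix an integer $j\ge0$. The function $k\mapsto k^{-2}y^je^{-y}$ is unimodal and is $O(u^{-12})$, and $k^{-2}|dk|=18u^{-6}y\,dy$. Comparing the sum with an integral,
\[
\sum_{u^5\le k\le K}k^{-2}y^je^{-y}=18u^{-6}\{(j+1)!+O(u^{-6})\}.
\]
So, apart from the factor $9\varphi(u)/(2u^3)$ and a relative error $O(u^{-5})$, we must average the expansion of $H$ over independent $\xi$ and $y$ with densities $e^{-\xi}$ and $ye^{-y}$. Here $\E\xi=1$, $\E y=2$ and $\E y^2=6$. The coefficient of $u^{-2}$ has mean
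\[
10-4-1-6-\frac{27}2=-\frac{29}2.
\]
The coefficient of $u^{-3}$ has mean zero, and that of $u^{-4}$ has a finite mean that does not depend on $u$. By Step~4, the factor $1-q$ subtracts $\{10+o(1)\}u^{-4}$ from the average. The term $O(e^{-cu^2})$ in \eqref{eq:Pout} contributes a negligible amount to \eqref{eq:factor}. This proves Proposition~\ref{prp:rate}. \qed

\subsubsection{Proof of Proposition~\ref{prp:poisson}}

On $\mathcal W_n$ we have $u=\sqrt{2L}+O(1)$, $ue^{-u}\asymp r_n$, $e^{-u^2/2}\le L^3/n$ and $K=n^{o(1)}$.

\paragraph{Step 1: Long intervals.} We claim that
\begin{equation}\label{eq:long}
\P\big(M_{i,j}>u\text{ for some pair with }K<j-i\le n-2\big)=o(r_n).
\end{equation}
For a pair of length $k\le n/2$, put $\bar k=\max(k,u^2)$. Then $kJ(10u\sqrt{\bar k}/k)\ge\bar kJ(10u/\sqrt{\bar k})\ge u^2J(10)\ge7u^2$. By Lemma~\ref{lem:beta}, with probability $1-O(n^2e^{-7u^2})$ all such pairs satisfy
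\begin{equation}\label{eq:osc}
|k-n(U_{(j)}-U_{(i)})|\le10u\sqrt{\bar k}.
\end{equation}

Let $h\ge u^6$, and consider the pairs with $h\le\min(k,n-k)<2h$. Round $i$ and $j$ down to multiples of $\lfloor h/u^4\rfloor$. Under \eqref{eq:osc}, the numerator of $M_{i,j}$ changes by at most $20\sqrt h/u$. The denominator is at least $\sqrt{h/2}$ and changes by a factor $1+O(u^{-4})$. So if $M_{i,j}>u$, the rounded pair has value above $u-C/u$. For a given rounded pair this has probability at most $B_{h/2}(u-C/u)\le Ce^{-u^2/2}$.

The pairs with $k\le n/2$ produce $O(nu^8/h)$ rounded pairs, and we sum over $h=K,2K,4K,\dots$. Those with $k>n/2$ produce $O(u^8)$ rounded pairs, and we sum over $h=u^6,2u^6,\dots$ up to $n$. The total is at most
\[
Cu^8e^{-u^2/2}(n/K+L)=O(u^{14}e^{-2u}).
\]
There remain $O(u^{12})$ pairs with $2\le n-k<u^6$. They contribute $O(u^{12}B_2(u))=O(u^{14}e^{-\sqrt2u})$. This proves \eqref{eq:long}.

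\paragraph{Step 2: The two longest intervals.} With $V=Y_{n+1}+\max(Y_1,Y_n)$,
\[
\max(M_{0,n-1},M_{1,n})=\frac{\gamma V-1}{\sqrt{1-1/n}},\qquad\P(V>x)=2xe^{-x}+e^{-2x}\quad(x\ge0).
\]
In particular, $\P(V>1+u)=2ue^{-1-u}+o(r_n)$.

\paragraph{Step 3: Poisson approximation.} Let $\zeta_i$ indicate that a leader starts at $i$, and let $W=\sum_{2K\le i\le n-4K}\zeta_i$. The variable $\zeta_i$ depends only on the $Y_l$ with $i-K<l\le i+3K$, so $W$ is independent of $V$. If $0<|i-i'|\le K$, then $\zeta_i\zeta_{i'}=0$ almost surely. If $|i-i'|>K$, two leaders starting at $i$ and $i'$ are disjoint exceedances, so $\E(\zeta_i\zeta_{i'})\le K^2e^{-u^2}$. Lemma~\ref{lem:agg} with $D=4K$ gives
\[
\P(W=0)=e^{-n\lambda(u)}+O(n^{-1+o(1)}).
\]

We now discard the complement of $\Omega_n$, the event in \eqref{eq:long}, and the following two events.
\begin{itemize}
\item An exceedance of length at most $2K$ starts in $[0,2K)$ or in $(n-4K,n]$. This has probability $O(K^2e^{-u^2/2})$.
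\item Either $|V-1-u|\le n^{-1/3}$, or $|Z_{i,j}-u|\le n^{-1/3}$ for some pair in $[0,n]$ of length at most $2K$. This has probability $O(n^{-1/3+o(1)})$. Indeed, $f_k(s)$ is the probability that a Poisson variable with mean $k-s$ equals $k-1$. So for $z>1$ the density of $Z_{0,k}$ at $z$ is at most $\sqrt k\,\P(S_{k-1}\ge z\sqrt k-1)\le\sqrt k\,e^{-(z-1)^2/2}$.
\end{itemize}
The discarded events have total probability $o(r_n)$. Outside them, \eqref{eq:MZ} shows that a pair in $[0,n]$ of length at most $2K$ has $M_{i,j}>u$ if and only if it is an exceedance. All these exceedances have length at most $K$ and start in $[2K,n-4K]$. If there is any, the one with the smallest slope is a leader. Hence $M_n^+\le u$ if and only if $W=0$ and $V\le1+u$. The proposition follows by independence. \qed

\subsubsection{Proof of (\ref{eq:exp}) and (\ref{eq:yzrate})}

Choose $u_0$ such that $\lambda(u)\asymp\varphi(u)/u^3$ for $u\ge u_0$. From $u_0$ up to the left end of $\mathcal W_n$ we have $n\lambda(u)\ge cL^{3/2}$. From the right end on we have $n\lambda(u)=o(r_n)$. Since $G_n$ is monotone, Proposition~\ref{prp:poisson} gives
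\begin{equation}\label{eq:unif}
\sup_{u\ge u_0}\big|G_n(u)-e^{-n\lambda(u)}\big|=O(r_n).
\end{equation}
By Proposition~\ref{prp:rate}, $-\log\lambda(u)=\chi(u^2/2)+o(u^{-4})$ for a suitable $c_2$. As $\Lambda$ is Lipschitz and $r_n=o(L^{-2})$, this proves \eqref{eq:exp} for $u\ge\min\mathcal W_n$. For smaller $u\ge1$, both terms in \eqref{eq:exp} are $O(r_n)$.

Next let $|\tau|\le2\log L$ and $\tau'=\tau-\frac32\log L$. Then $u_n(\tau)^2/2=L+\tau'+\tau'^2/(4L)$, so
\[
\chi(u_n(\tau)^2/2)-L=\tau-\log c_++\frac{9(\log L)^2}{16L}+O\Big(\frac{(1+|\tau|)\log L}{L}\Big).
\]
The difference in \eqref{eq:yzrate} is therefore
\[
\frac{9(\log L)^2}{16L}\,\Lambda'(\tau-\log c_+)+O\Big(\frac{\log L}{L}\Big).
\]
For $|\tau|>2\log L$ it is $O(L^{-1}\log L)$ by monotonicity. Since $\max\Lambda'=1/e$, we obtain \eqref{eq:yzrate}. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

For $|x|\le3\log L$, let $v=v(x)\sim L$ be the large solution of $\chi(v)=L+x$, and put $\Psi(x)=(2v)^{p/2}$. By Theorem~\ref{thm:exp},
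\[
\P\{(M_n^+)^p\le\Psi(x)\}=\Lambda(x)+o(L^{-2}).
\]
We have $\chi'(v)\to1$ and $\chi''(v)\sim-3/(2v^2)$. Hence, uniformly in this range,
\[
\frac{\Psi''(x)}{\Psi'(x)}=\frac1{\chi'(v)}\Big(\frac{p-2}{2v}-\frac{\chi''(v)}{\chi'(v)}\Big)\sim2\epsilon_n,\qquad
\epsilon_n=\begin{cases}(p-2)/(4L),&p\ne2,\\3/(4L^2),&p=2.\end{cases}
\]
Thus $x'=\{\Psi(x)-\Psi(0)\}/\Psi'(0)$ satisfies $x'=x+\epsilon_nx^2\{1+o(1)\}$, and so $x=x'-\epsilon_nx'^2\{1+o(1)\}$. For $X_n=\{(M_n^+)^p-\Psi(0)\}/\Psi'(0)$ this gives
\[
\P(X_n\le x')=\Lambda(x')-\epsilon_nx'^2\Lambda'(x')+o(\epsilon_n).
\]
At the two ends of the range, both sides are within $o(\epsilon_n)$ of $0$ and of $1$ respectively. By monotonicity the expansion holds uniformly on $\mathbb R$. Since $\Delta$ is invariant under increasing affine maps, Lemma~\ref{lem:fit} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

\paragraph{Step 1: Upper bound.} Let $\bar\lambda(u)=\sup\{\lambda(v):v\ge\max(u,u_0)\}$. This function is positive and nonincreasing. Because $G_n$ is monotone, \eqref{eq:unif} holds for $\bar\lambda$ on all of $[0,\infty)$.

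To the left of $\mathcal W_n$ we have $G_n\le Cr_n$. So on a given compact set of levels, all but finitely many $G_n$ are at most $Cr_n$, and the others are uniformly continuous. We can therefore choose a locally finite partition of $[0,\infty)$ such that every $G_n$ increases by at most $Cr_n$ on each cell. Let $\tilde\lambda$ interpolate $\bar\lambda$ linearly between the partition points. Then $\sup_u|G_n(u)-e^{-n\tilde\lambda(u)}|=O(r_n)$.

This bound persists if we add $e^{-u^2}$ to $\tilde\lambda(u)$. Indeed, $ne^{-u^2}=o(r_n)$ for $u\ge\min\mathcal W_n$, and $e^{-n\tilde\lambda(u)}=O(r_n)$ for smaller $u$. Hence $g(u)=-\log\{\tilde\lambda(u)+e^{-u^2}\}$ is continuous, strictly increasing and unbounded, and
\[
\sup_{u>0}\big|G_n(u)-\Lambda(g(u)-L)\big|=O(r_n).
\]

\paragraph{Step 2: Lower bound.} By Proposition~\ref{prp:rate}, we can choose three levels $z_0<z_1<z_2$, depending on $n$ but not on $g$, such that $x_i=-\log\{n\lambda(z_i)\}\to i$. They lie in $\mathcal W_n\cap\mathcal W_{2n}$ and equal $\sqrt{2L}+o(1)$. So $2z_ie^{-1-z_i}\sim\pi_n$, where $\pi_n=(2\sqrt2/e)r_n$. Proposition~\ref{prp:poisson} gives
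\begin{align*}
A_i&:=\Lambda^{-1}(G_n(z_i))=x_i-\pi_ne^{x_i}+o(\pi_n),\\
A_i'&:=\Lambda^{-1}(G_{2n}(z_i))=x_i-\log2-\tfrac12\pi_ne^{x_i}+o(\pi_n).
\end{align*}
It follows that
\begin{equation}\label{eq:ratio}
\frac{A_2'-A_1'}{A_1'-A_0'}-\frac{A_2-A_1}{A_1-A_0}\sim\frac{(e-1)^2}{2}\,\pi_n.
\end{equation}

Suppose that both distances in \eqref{eq:any} are less than some $\epsilon\le\pi_n$. Since $\P\{g(M_n^+)\le g(z_i)\}=G_n(z_i)$, there are $a,a'>0$ and $b,b'$ with
\[
|A_i-ag(z_i)-b|\le C\epsilon,\qquad|A_i'-a'g(z_i)-b'|\le C\epsilon,\qquad i=0,1,2.
\]
Both ratios in \eqref{eq:ratio} are then within $C\epsilon$ of $\{g(z_2)-g(z_1)\}/\{g(z_1)-g(z_0)\}$. Hence $\epsilon\ge c\pi_n$ for all $n$ beyond a threshold that does not depend on $g$. This proves \eqref{eq:any}. \qed

\subsection{Proof of Theorem~\ref{thm:minus}}

Put $u=L-1+x$. By monotonicity it suffices to prove \eqref{eq:minus} for $-2\log L\le x\le L$. Since $\sqrt2-1<1/2$, errors of size $n^{-1/2+o(1)}$ are $o(\eps_n)$. By Lemma~\ref{lem:beta},
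\begin{align*}
\P(-M_{i,j}>u\text{ for some pair with }j-i\ge3)&\le6nB_3(u)+n^2B_9(u)\le n^{1-\sqrt3+o(1)},\\
\P(M_n^+>u)&\le CB_1(u)+n^2B_9(u)\le n^{-1+o(1)}.
\end{align*}
So for both statistics we need only consider $-M_{i,j}$ with $j-i\le2$. On $\Omega_n$, the identity \eqref{eq:MZ} lets us replace these by $-Z_{i,j}$ at the cost of moving $u$ by at most $n^{-1/2+o(1)}$. That changes the right side of \eqref{eq:minus} by $o(\eps_n)$.

For $1\le i<n$, let $\zeta_i$ be the indicator of
\[
\{Y_i>1+u\}\ \cup\ \{Y_i+Y_{i+1}>2+\sqrt2u,\ Y_i\le1+u,\ Y_{i+1}\le1+u\}.
\]
Outside the event $Y_n>1+u$, whose probability is at most $L^2/n$, all $\zeta_i$ vanish if and only if $-Z_{i,j}\le u$ for all pairs in $[0,n]$ of length at most $2$. We have
\[
\E\zeta_i=e^{-1-u}+\int_{2+\sqrt2u}^{2+2u}(2+2u-v)e^{-v}\,dv=e^{-1-u}+\{(2-\sqrt2)u+O(1)\}e^{-2-\sqrt2u}.
\]

The event $Y_i>1+u$ is independent of $\zeta_{i+1}$. If the second event occurs at $i$ and $\zeta_{i+1}=1$, then $Y_{i+2}>(\sqrt2-1)u$. Hence $\E(\zeta_i\zeta_{i+1})=O(ue^{-(2\sqrt2-1)u})$. Lemma~\ref{lem:agg} with $D=2$ now gives
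\[
\P\Big(\sum_i\zeta_i=0\Big)=\exp\Big[-e^{-x}-\eps_ne^{-\sqrt2x}\Big\{1+O\Big(\frac{1+|x|}{L}\Big)\Big\}\Big]+O\big(n^{2-2\sqrt2+o(1)}\big).
\]
Expanding the exponential and using $\Lambda'(x)=e^{-x}\Lambda(x)$ yields \eqref{eq:minus}. The statement about $\Delta(T)$ follows from Lemma~\ref{lem:fit}. \qed

\end{document}
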